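\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Fh}{\widehat{F}_n}
\newcommand{\qh}{\widehat{q}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{Conditional quantiles of randomly censored functional ergodic data:\\
a short proof of the consistency rate and of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the rate of strong consistency and of the asymptotic normality of the kernel conditional quantile estimator of Chaouch and Khardani (2013) for {\it censored functional stationary ergodic data}. One conservation identity controls the Kaplan--Meier weights. What remains is a martingale with bounded increments, and the quantile is reached by monotonicity. No law of the iterated logarithm and no density estimator is needed. The original statements require three corrections, concerning the tail of the smoothing kernel, the bias and the limiting variance. A counterexample is given for each.

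\medskip
\noindent{\bf Keywords:} censoring, conditional quantile, ergodicity, functional covariate, Kaplan--Meier weights, martingale.
\end{abstract}

\section{Introduction}

When a covariate is a curve, kernel methods replace its density by the probabilities of small balls; see \cite{FV}. \cite{LL10,LL11} showed that, for regression on such a covariate, martingale differences make it possible to work with stationary ergodic samples and no mixing condition.

Conditional quantiles describe the whole law of the response. They are convenient under censoring, which may hide the upper tail on which the mean depends. A common way to correct for censoring is to divide each uncensored observation by the \cite{KM} estimate of its probability of escaping censoring, as in \cite{CGM} and \cite{KMP}.

\cite{CK}, referred to below as CK, combined these two approaches.\footnote{All numbers and comments refer to the arXiv text of CK.} Their main results are an almost sure rate (Theorem 3.2) and a central limit theorem (Theorem 3.4) for a kernel conditional quantile. The proof bounds conditional moments of all orders, takes its kernel lemmas from La\"ib and Louani, imports a law of the iterated logarithm for the Kaplan--Meier estimator, and inverts the distribution function by means of a uniformly consistent density estimator. The same decomposition is used by \cite{CLO} for censored M-regression with covariates in $\R^d$. For related ergodic models see \cite{BLT} and \cite{CL}.

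In this paper we prove both results in three steps.
\begin{enumerate}
\item The Kaplan--Meier weights conserve mass. This identity gives, in a few lines, every bound that we need on them, whatever the dependence between the lifetimes (Lemma~\ref{weights}).
\item Below a fixed level the true weights are bounded. The main term is then a martingale with bounded increments, and only its conditional variance has to be computed.
\item The estimated distribution function is monotone, so it can be inverted without being differentiated.
\end{enumerate}
The outside tools are all general: the ergodic theorem, the inequalities of Doob, Hoeffding and Freedman, and the martingale central limit theorem. Assumptions (A8) and (A9) of CK are not used, nor are several parts of their (A2) and (A3).

The identity in the first step is the redistribution to the right of \cite{Efron}; see also \cite{SD} and \cite{SB}. For independent samples, an expectation bound like ours is due to \cite{Mauro}, and exponential bounds are given by \cite{BLM} and \cite{Goldberg}. We have not seen elsewhere the short derivation of both from the identity. The martingale approach of the second step is that of La\"ib and Louani. The third step is the classical argument for sample quantiles \citep[Section 2.3]{Serfling}, which \cite{Merai} applies to kernel quantiles of complete i.i.d.\ data.

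The statements of CK are false as printed, so we do not prove them word for word. There are three changes.
\begin{itemize}
\item[(a)] The limiting variance contains $\int_{-\infty}^t dF(s\mid x)/\Gb(s)$, where CK have $F(t\mid x)/\Gb(t)$.
\item[(b)] The central limit theorem needs the usual condition that makes the bias negligible.
\item[(c)] The proofs of CK treat every observation in the numerator of the estimator as lying below a fixed level $\tau$. For the estimator restricted in this way, we obtain the almost sure rate under their assumptions. For the unrestricted estimator, we obtain the rate in probability under their assumptions, and almost surely under a mild tail condition on the kernel. With no such condition, even strong consistency can fail.
\end{itemize}

Section~\ref{S2} defines the estimator and Section~\ref{S3} states the results. Section~\ref{S4} gives the counterexamples behind (a)--(c); the proofs do not depend on it. The results are proved in Section~\ref{S5} from three lemmas, which are established in the Appendix.

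\section{Notations and definitions}\label{S2}

\subsection{Conditional quantiles under random censorship}

Let $(X_i,T_i)_{i\ge1}$ be a stationary ergodic sequence in $E\times\R$, where $(E,d)$ is a semi-metric space. Let $(C_i)_{i\ge1}$ be i.i.d.\ with continuous distribution function $G$, and put $\Gb=1-G$. The data are
$$
X_i,\qquad Y_i=T_i\wedge C_i,\qquad \delta_i=\one\{T_i\le C_i\},\qquad 1\le i\le n.
$$
Write $F(t\mid x')=\P(T_1\le t\mid X_1=x')$. We fix $x\in E$ and $\alpha\in(0,1)$, and we estimate
$$
q=q_\alpha(x)=\inf\{t: F(t\mid x)\ge\alpha\}.
$$

\subsection{The kernel estimator}

Under the assumptions below there are almost surely no ties. Let $R_n(t)=\#\{i\le n:Y_i>t\}$ and agree that $0/0=0$. The Kaplan--Meier estimator of $\Gb$ and the associated weights are\footnote{CK set $\Gb_n=0$ from the largest observation onwards, which leaves its weight undefined when it is uncensored. Giving it weight zero would change nothing below: it eventually exceeds $\tau$, and beyond $\tau$ we use only upper bounds on the weights.}
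$$
\Gb_n(t)=\prod_{i\le n:\;Y_i\le t,\;\delta_i=0}\frac{R_n(Y_i)}{R_n(Y_i)+1},
\qquad w_{ni}=\frac{\delta_i}{\Gb_n(Y_i)}.
$$
Take a kernel $K$, a distribution function $H$ and positive bandwidths $h_K,h_H$ tending to zero. With $D_i=d(x,X_i)$ and $\Delta_i=K(D_i/h_K)$, the estimators of CK are
\begin{equation}\label{est}
\Fh(t\mid x)=\frac{\sum_{i=1}^n\Delta_i\,w_{ni}\,H\big((t-Y_i)/h_H\big)}{\sum_{i=1}^n\Delta_i},
\qquad \qh=\inf\{t:\Fh(t\mid x)\ge\alpha\},
\end{equation}
where $\inf\emptyset=+\infty$. Since $H$ will be continuous, $\Fh(\cdot\mid x)$ is continuous and nondecreasing, so that
\begin{equation}\label{switch}
\qh\le t\iff \Fh(t\mid x)\ge\alpha .
\end{equation}

\section{Assumptions and main results}\label{S3}

Let $\F_i$ be generated by $(X_j,T_j)_{j\le i}$, and $\F_\infty$ by the whole sequence. Fix $\tau$ with $\P(T_1>\tau)>0$ and $\Gb(\tau)>0$, and a compact set $S\subset(-\infty,\tau]$ with $q$ in its interior. With $\phi$, $\beta$ and $\nu$ as below, put
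$$
m=n\phi(h_K),\qquad b_n=h_K^\beta+h_H^\nu,\qquad r_n=\sqrt{\frac{\log n}{m}} .
$$

\subsection{Rate of strong consistency}

We keep the labels of CK and list only the parts of their assumptions that we use.
\begin{itemize}
\item[(A1)] $K$ vanishes outside $[0,1]$, is $\mathcal{C}^1$ and nonincreasing on $[0,1]$, and $K(1)>0$.
\item[(A2)] $\P(D_i\le h\mid\F_{i-1})=\phi(h)f_{i,1}(x)+g_{i,x}(h)$ where, as $h\to0$, we have $\phi(h)\to0$ and $\phi(sh)/\phi(h)\to\tau_0(s)$ for $s\in[0,1]$. For a constant $f_1(x)>0$, almost surely as $n\to\infty$ and $h\to0$,
$$
\frac1n\sum_{i=1}^nf_{i,1}(x)\to f_1(x),\qquad \frac1n\sum_{i=1}^ng_{i,x}(h)=o(\phi(h)).
$$
\item[(A3)] Each $F(\cdot\mid x')$ has a continuous positive derivative $f(\cdot\mid x')$. There are $C_x,\beta,\nu>0$ such that, for $s,t\in S$ and $x'$ near $x$,
$$
|F(s\mid x')-F(t\mid x)|\le C_x\big(d(x,x')^\beta+|s-t|^\nu\big).
$$
\item[(A4)] $\E[H^k((t-T_i)/h_H)\mid\F_{i-1},X_i]=\E[H^k((t-T_i)/h_H)\mid X_i]$ for all $k\ge1$.
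\item[(A5)] $H$ has a positive derivative, and $\int|u|^\nu\,dH(u)<\infty$.
\item[(A6)] $x'\mapsto\E[H^k((t-T_1)/h_H)\mid X_1=x']$ is continuous at $x$ for all $k\ge2$.
\item[(A7)] The sequence $(C_i)$ is independent of $\F_\infty$.
\end{itemize}
As in CK, the bandwidth $h_K$ satisfies
\begin{equation}\label{cond}
\frac{\log n}{n\phi(h_K)}\to0 .
\end{equation}
For the almost sure statements, the observations above $\tau$ must be controlled in one of two ways.
\begin{itemize}
\item[(T)] Either the numerator in (\ref{est}) is restricted to the indices with $Y_i\le\tau$, or
\begin{equation}\label{tail}
H(-\eps/h_H)=O\big(\phi(h_K)(b_n+r_n)\big)\quad\mbox{for every }\eps>0.
\end{equation}
\end{itemize}

\noindent{\it Comments on the hypotheses}: That $f_1(x)>0$ and that $q$ is interior to $S$ are implicit in CK. Assumptions (A4) and (A6) are needed for a single pair $(t,h_H)$, and they have a plain meaning. The map $s\mapsto H((t-s)/h_H)$ is a homeomorphism of $\R$ onto $(0,1)$, and $1,u^2,u^3,\dots$ span a dense subspace of $C[0,1]$ by the Stone--Weierstrass theorem. So (A4) says that $T_i$ has law $F(\cdot\mid X_i)$ given $(\F_{i-1},X_i)$, and (A6) says that $F(\cdot\mid x')\to F(\cdot\mid x)$ weakly as $x'\to x$. These laws and $G$ being continuous, all the $T_i$ and $C_j$ are almost surely distinct.

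Condition (\ref{tail}) holds whenever $H(-\eps/h_H)=O(1/n)$, because $mr_n\to\infty$. This covers a Gaussian $H$ with $h_H^2\log n\to0$, and any $H$ with moments of all orders when $h_H=O(n^{-c})$ for some $c>0$. We do not claim that (\ref{tail}) is the weakest possible condition.

\begin{proposition}\label{convF}
Suppose that (A1)--(A7) and (\ref{cond}) hold, and let $I$ be a compact interval in the interior of $S$. Then
$$
\sup_{t\in I}\big|\Fh(t\mid x)-F(t\mid x)\big|=O(b_n+r_n)
$$
in probability, and almost surely under (T).
\end{proposition}

CK take the supremum over $S$ itself, but they also apply (A3) outside $S$. If (A3) holds on a neighbourhood of $S$, that form follows on enlarging $S$ and $\tau$ slightly.

\begin{theorem}\label{convQ}
Suppose that (A1)--(A7) and (\ref{cond}) hold. Then
$$
|\qh-q|=O\big(h_K^\beta+h_H^\nu\big)+O\left(\sqrt{\frac{\log n}{n\phi(h_K)}}\right)
$$
in probability, and almost surely under (T).
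\end{theorem}

\subsection{Asymptotic normality}

Condition (T) is not needed here. We ask that the bias be negligible:
\begin{equation}\label{under}
\sqrt{n\phi(h_K)}\,\big(h_K^\beta+h_H^\nu\big)\to0 .
\end{equation}
For $j=1,2$ and $t\le\tau$, define
$$
M_j=K^j(1)-\int_0^1(K^j)'(s)\,\tau_0(s)\,ds>0,\qquad V(t)=\int_{-\infty}^t\frac{dF(s\mid x)}{\Gb(s)} .
$$

\begin{theorem}\label{normF}
Suppose that (A1)--(A7), (\ref{cond}) and (\ref{under}) hold. If $t$ is interior to $S$ and $t_n\to t$ is a deterministic sequence, then
$$
\sqrt{n\phi(h_K)}\,\big(\Fh(t_n\mid x)-F(t_n\mid x)\big)\tod\mathcal N\big(0,\sigma^2(t)\big),
\qquad \sigma^2(t)=\frac{M_2}{M_1^2}\,\frac{V(t)-F^2(t\mid x)}{f_1(x)} .
$$
\end{theorem}

\begin{theorem}\label{normQ}
Suppose that (A1)--(A7), (\ref{cond}) and (\ref{under}) hold. Then
$$
\sqrt{n\phi(h_K)}\,(\qh-q)\tod\mathcal N(0,\gamma^2),
\qquad \gamma^2=\frac{M_2}{M_1^2f_1(x)}\,\frac{V(q)-\alpha^2}{f^2(q\mid x)} .
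$$
\end{theorem}

\section{Counterexamples to the uncorrected statements}\label{S4}

Let $\Phi$ be the standard normal distribution function. Take $E=[0,1]$, $x=0$, $K(u)=2-u$ on $[0,1]$ and $H=\Phi$. Let the $X_i$ be uniform and the $T_i$ standard normal, with all variables independent. Then (A1)--(A7) hold in the full form given by CK, with $\phi(h)=h$, $f_{i,1}(x)=f_1(x)=1$ and $\beta=\nu=1$.

\medskip
\noindent{\it (a) The variance.} Let $\Gb(s)=1/(1+e^s)$. The further assumptions of CK also hold: (A8), on conditional moments of the weighted responses, by independence and because $1+e^{T_1}$ has all moments; and (A9), because $G'$ is bounded. With $h_K=h_H=n^{-1/2}$, Theorem~\ref{normQ} applies. The variance of CK has $\alpha/\Gb(q)$ in place of $V(q)$, and $V(q)<\alpha/\Gb(q)$ since $\Gb$ is strictly decreasing.

The discrepancy arises where CK replace $\Gb(t-h_Hv)$ by $\Gb(t)$ in an integral weighted by $H^2(v)$. This weight tends to $1$ at $+\infty$, so it does not localize the integral. In the related variance of \cite{CLO}, the factor $1/\Gb$ does stay inside the conditional expectation.

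\medskip
\noindent{\it (b) The bias.} Keep this $G$ and take $\alpha=\Phi(1)$, $h_K=n^{-1/2}$ and $h_H=n^{-1/10}$. Here $\E H((t-T_1)/h_H)=\Phi(t/\sqrt{1+h_H^2})$. Use this function in place of $F(t\mid x)$ in (\ref{decomp}) below. The bias term and $\rho_n$ then decay faster than any power of $n$, and the proofs of Proposition~\ref{convF} and Theorem~\ref{convQ} give $\qh=\sqrt{1+h_H^2}+O_{a.s.}(r_n)$. Hence $\sqrt m\,(\qh-q)\sim n^{1/20}/2\to\infty$ almost surely.

\medskip
\noindent{\it (c) The tail.} Let $\Gb(s)=(1-s)^4$ on $[0,1]$ and $\alpha=\tau=1/2$. For large $n$, put
$$
h_K=\frac{(\log n)^2}{n},\qquad h_H=(\log\log n)^{-1/4},\qquad s_n=(\log n)^{-3/5}.
$$
Condition (\ref{cond}) holds. The events
$$
\Gamma_n=\{X_n\le h_K,\ \ 1-2s_n<T_n\le1-s_n<C_n\}
$$
are independent, with probabilities of order $h_Ks_n^5=1/(n\log n)$. So infinitely many of them occur, almost surely.

By Hoeffding's inequality and the Borel--Cantelli lemma, $R_n(1-s_n)\ge ns_n^4/10$ eventually. Lemma~\ref{weights}(ii), with $\theta=1-s_n$ and $u=\sqrt{\log n}$, then gives $w_{nn}\ge(2s_n)^{-4}-1$ on $\Gamma_n$ for all large $n$. Also $\sum_i\Delta_i=O_{a.s.}((\log n)^2)$ by (\ref{grid}) below. Keep only the $n$th term of the numerator in (\ref{est}). For some $c>0$ and every fixed $t$, along the indices for which $\Gamma_n$ occurs,
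$$
\Fh(t\mid x)\ge c\,(\log n)^{2/5}\,\Phi\big((t-1)/h_H\big)=(\log n)^{2/5-o(1)}\to\infty .
$$
By (\ref{switch}), $\liminf\qh=-\infty$ almost surely, whereas $q=0$.

\section{Proofs of main results}\label{S5}

We use two standard facts. Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_i|\le c$, and let $\langle\xi\rangle$ be the sum of their conditional variances.
\begin{itemize}
\item \citet[Theorem 1.6]{Freedman}: for $y,v>0$,
\begin{equation}\label{freedman}
\P\Big(\Big|\sum_i\xi_i\Big|\ge y,\ \langle\xi\rangle\le v\Big)\le2\exp\Big(-\frac{y^2}{2(v+cy)}\Big).
\end{equation}
\item \citet[Corollary 3.1]{HH}: for a triangular array of such differences, if $c\to0$ and $\langle\xi\rangle$ tends in probability to a constant $v$, then $\sum_i\xi_i\tod\mathcal N(0,v)$.
\end{itemize}

The first lemma contains all that we need about $\Gb_n$. It uses only that the $T_i$ are distinct and that the $C_i$ are i.i.d., continuous and independent of $\F_\infty$. An empty maximum is zero.

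\begin{lemma}\label{weights}
\begin{itemize}
\item[(i)] $\sum_{i=1}^nw_{ni}\le n$, and $\E[w_{ni}\mid\F_\infty]\le1$ for each $i\le n$.
\item[(ii)] If $\Gb(\theta)>0$ and $u>0$ then, with probability at least $1-2e^{-2u^2}$,
$$
R_n(\theta)\max_{i\le n:\,Y_i\le\theta}\Big|w_{ni}-\frac{\delta_i}{\Gb(Y_i)}\Big|\le\frac{2u\sqrt n}{\Gb(\theta)} .
$$
\end{itemize}
\end{lemma}

Fix a compact interval $I$ in the interior of $S$, and $\eps>0$ such that $[t-\eps,t+\eps]\subset S$ for all $t\in I$. By (A5) and Markov's inequality,
\begin{equation}\label{markov}
H\big((t-s)/h_H\big)\le H(-\eps/h_H)=O(h_H^\nu)\qquad\mbox{for }t\in I,\ s>\tau .
\end{equation}
Introduce the variables
$$
w_i=\frac{\delta_i\one\{Y_i\le\tau\}}{\Gb(Y_i)},\qquad U_i(t)=w_i\,H\big((t-Y_i)/h_H\big),
$$
which lie in $[0,1/\Gb(\tau)]$, and the filtration $\HH_i=\F_i\vee\sigma(C_1,\dots,C_i)$. By (A7), the extra conditioning on the $C_j$ has no effect on $\F_\infty$-measurable variables. Integrating first over $C_i$ and then, by (A4), over $T_i$, we get for $j=1,2$
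$$
\E[U_i(t)^j\mid\HH_{i-1},X_i]=\mu_{n,j}(t,X_i),\qquad
\mu_{n,j}(t,x')=\int_{-\infty}^\tau\frac{H^j((t-s)/h_H)}{\Gb(s)^{j-1}}\,dF(s\mid x').
$$

\begin{lemma}\label{means}
\begin{itemize}
\item[(i)] $L_{n,j}:=m^{-1}\sum_{i=1}^n\E[\Delta_i^j\mid\F_{i-1}]\to M_jf_1(x)$ almost surely, for $j=1,2$.
\item[(ii)] $\mu_{n,1}(t,x')=F(t\mid x)+O(b_n)$, uniformly over $t\in I$ and $d(x,x')\le h_K$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{second}
If $t_n\to t$ in $I$, then $\mu_{n,2}(t_n,x')\to V(t)$ uniformly over $d(x,x')\le h_K$.
\end{lemma}

All four results come from one decomposition. The variables $\xi_i(t)=\Delta_i\big(U_i(t)-\mu_{n,1}(t,X_i)\big)$ are martingale differences for $(\HH_i)$, bounded by $c=K(0)/\Gb(\tau)$. Put
$$
Q_n(t)=\frac1m\sum_{i=1}^n\xi_i(t),\qquad \ell_n=\frac1m\sum_{i=1}^n\Delta_i .
$$
When $\ell_n>0$, the quantity $\Fh(t\mid x)-F(t\mid x)-Q_n(t)/\ell_n$ is the average, with weights $\Delta_i$, of
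$$
\big(\mu_{n,1}(t,X_i)-F(t\mid x)\big)+(w_{ni}-w_i)\,H\big((t-Y_i)/h_H\big).
$$
Apply Lemma~\ref{means}(ii) to the first term. In the second, separate $Y_i\le\tau$ from $Y_i>\tau$ and use (\ref{markov}). This gives
\begin{equation}\label{decomp}
\sup_{t\in I}\Big|\Fh(t\mid x)-F(t\mid x)-\frac{Q_n(t)}{\ell_n}\Big|\le O(b_n)+\eta_n+\rho_n,
\end{equation}
where
$$
\eta_n=\max_{i\le n:\,Y_i\le\tau}|w_{ni}-w_i|,\qquad
\rho_n=H(-\eps/h_H)\,\frac{\sum_i\Delta_iw_{ni}}{\sum_i\Delta_i} .
$$
For the estimator restricted to $Y_i\le\tau$, the term $\rho_n$ is absent.

Apply the ergodic theorem to $\one\{T_i>\tau\}$ and then, given $\F_\infty$, the strong law to those $C_i$ for which $T_i>\tau$. We find that $R_n(\tau)/n\to\P(T_1>\tau)\Gb(\tau)>0$ almost surely. So Lemma~\ref{weights}(ii), with $u$ constant or $u=\sqrt{\log n}$, yields
\begin{equation}\label{eta}
\eta_n=O_\P(n^{-1/2}),\qquad \eta_n=O_{a.s.}\big(\sqrt{\log n/n}\big).
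\end{equation}
Since the $\Delta_i$ are $\F_\infty$-measurable, Lemma~\ref{weights}(i) yields
\begin{equation}\label{rho}
\E\rho_n\le H(-\eps/h_H)=O(h_H^\nu),\qquad \rho_n\le\frac{K(0)\,H(-\eps/h_H)}{\phi(h_K)\,\ell_n} .
\end{equation}

\begin{proof}[Proof of Proposition \ref{convF}]
Let $I_n$ consist of $n+1$ equally spaced points of $I$, including its endpoints. Consider the $n+2$ martingale sums $mQ_n(t)$, $t\in I_n$, and $m(\ell_n-L_{n,1})$. Each has increments bounded by $c$ and total conditional variance at most $mL_{n,2}/\Gb(\tau)^2$. By Lemma~\ref{means}(i), there is a constant $\kappa$ such that, almost surely, the event $\Omega_n=\{L_{n,2}/\Gb(\tau)^2\le\kappa\}$ occurs for all large $n$.

Use (\ref{freedman}) with $v=\kappa m$ and $y=\sqrt{12\kappa m\log n}$. By (\ref{cond}), $cy\le v$ for large $n$. The probability that $\Omega_n$ occurs and one of the sums reaches $y$ in absolute value is then at most $2(n+2)n^{-3}$. By the Borel--Cantelli lemma and Lemma~\ref{means}(i),
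\begin{equation}\label{grid}
\max_{t\in I_n}|Q_n(t)|=O_{a.s.}(r_n),\qquad \ell_n\to M_1f_1(x)>0\quad\mbox{a.s.}
\end{equation}
By (\ref{eta}), $\eta_n=O_{a.s.}(r_n)$. By (\ref{rho}), $\rho_n=O_\P(b_n)$ always, and $\rho_n=O_{a.s.}(b_n+r_n)$ under (\ref{tail}). Hence (\ref{decomp}) gives the stated bounds on $I_n$. Both $\Fh(\cdot\mid x)$ and $F(\cdot\mid x)$ are nondecreasing, and the latter is Lipschitz on $I$. Passing from $I_n$ to $I$ therefore costs only $O(1/n)=O(r_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convQ}]
Choose $I=[q-a,q+a]$ in the interior of $S$, with $a>0$. Let $\lambda=\min_If(\cdot\mid x)>0$, and let $\zeta_n$ be the supremum in Proposition~\ref{convF}. For $\zeta_n/\lambda<u\le a$,
$$
\Fh(q-u\mid x)\le\alpha-\lambda u+\zeta_n<\alpha<\alpha+\lambda u-\zeta_n\le\Fh(q+u\mid x).
$$
By (\ref{switch}), $|\qh-q|\le\zeta_n/\lambda$ whenever $\zeta_n<\lambda a$. Since $b_n+r_n\to0$, the result follows from Proposition~\ref{convF}.
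\end{proof}

\begin{proof}[Proof of Theorem \ref{normF}]
Choose $I$ with $t$ in its interior. By (\ref{under}), (\ref{eta}), (\ref{rho}) and $m/n\to0$, the right side of (\ref{decomp}) is $o_\P(m^{-1/2})$. The martingale sum $\sqrt m\,Q_n(t_n)$ has increments bounded by $c/\sqrt m\to0$. By Lemmas~\ref{means}(ii) and~\ref{second}, its total conditional variance is
$$
\frac1m\sum_{i=1}^n\E\big[\Delta_i^2\,(\mu_{n,2}-\mu_{n,1}^2)(t_n,X_i)\mid\F_{i-1}\big]
=\big(V(t)-F^2(t\mid x)+o(1)\big)L_{n,2}.
$$
By Lemma~\ref{means}(i) and the martingale central limit theorem, $\sqrt m\,Q_n(t_n)$ is asymptotically centred normal with variance $M_2f_1(x)\big(V(t)-F^2(t\mid x)\big)$. It remains to divide by $\ell_n$ and use (\ref{grid}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{normQ}]
We have $\sigma(q)>0$, since $V(q)\ge\alpha>\alpha^2$. Fix $z\in\R$ and put $t_n=q+z/\sqrt m$, so that $\sqrt m\,(\alpha-F(t_n\mid x))\to-zf(q\mid x)$. By (\ref{switch}) and Theorem~\ref{normF},
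\begin{align*}
\P\big(\sqrt m\,(\qh-q)\le z\big)
&=\P\Big(\sqrt m\,\big(\Fh(t_n\mid x)-F(t_n\mid x)\big)\ge\sqrt m\,\big(\alpha-F(t_n\mid x)\big)\Big)\\
&\longrightarrow\Phi\big(zf(q\mid x)/\sigma(q)\big)=\Phi(z/\gamma).\qedhere
\end{align*}
\end{proof}

\section*{Appendix}

\subsection*{Intermediate results for strong consistency}

\begin{proof}[Proof of Lemma \ref{weights}]
Consider the total mass at time $t$,
\begin{equation}\label{mass}
N(t)=\sum_{i=1}^n\frac{\one\{C_i>T_i\wedge t\}}{\Gb_n(T_i\wedge t)}
=\sum_{i:\,Y_i\le t}w_{ni}+\frac{R_n(t)}{\Gb_n(t)} .
\end{equation}
It equals $n$ before the first observation. At an uncensored observation, an amount $1/\Gb_n(t)$ moves from the last term to the sum before it. At a censored observation, $R_n$ and $\Gb_n$ are multiplied by the same factor. Their ratio is unchanged, unless this is the largest observation, where it drops to $0$. Thus {\it $N$ is nonincreasing, and $N(t)=n$ as long as $R_n(t)>0$.}

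\medskip
(i) Letting $t\to\infty$ gives $\sum_iw_{ni}\le n$. Now condition on $\F_\infty$, so that the $T_i$ are fixed and the $C_i$ are still i.i.d. Relabel so that $T_1<\dots<T_n$, and put $v_k=\E[w_{nk}\mid\F_\infty]$. Before time $T_k$, an index $j\ge k$ can leave the risk set only by being censored at $C_j$. Hence $\Gb_n(T_k)$ is symmetric in $C_k,\dots,C_n$, and the last $n-k+1$ terms of the first sum in (\ref{mass}) have the same mean at $t=T_k$. Therefore
$$
\E[N(T_k)\mid\F_\infty]=v_1+\dots+v_{k-1}+(n-k+1)v_k .
$$
As $N$ is nonincreasing and at most $n$, we get $nv_1\le n$ and $(n-k)(v_{k+1}-v_k)\le0$ for $k<n$. So every $v_k$ is at most $1$.

\medskip
(ii) For $t\le\theta$, put
$$
e(t)=\frac1{\Gb_n(t)}-\frac1{\Gb(t)},\qquad
B(t)=\sum_{i:\,Y_i\le t}\delta_i\,e(Y_i),\qquad
Z(t)=n-\sum_{i=1}^n\frac{\one\{C_i>T_i\wedge t\}}{\Gb(T_i\wedge t)},
$$
and let $Z^*=\sup_{t\le\theta}|Z(t)|$. The stated inequality is trivial when $R_n(\theta)=0$. When $R_n(\theta)>0$, the identity $N(t)=n$ reads
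$$
B(t)+R_n(t)\,e(t)=Z(t),\qquad t\le\theta .
$$
The step function $B$ starts at $0$ and jumps only at uncensored observations. At such a point $t$ we have $e(t)=B(t)-B(t-)$, and so
$$
B(t)=\frac{R_n(t)\,B(t-)+Z(t)}{R_n(t)+1} .
$$
This is a convex combination, so $|B|\le Z^*$ by induction. It follows that
$$
R_n(\theta)\,|e(t)|\le R_n(t)\,|e(t)|=|Z(t)-B(t)|\le2Z^*,\qquad t\le\theta .
$$

It remains to bound $Z^*$. Each process $\one\{C_i>t\}/\Gb(t)$ is a right-continuous martingale of mean one, because $\P(C_i>t\mid C_i>s)=\Gb(t)/\Gb(s)$ for $s\le t$. Given $\F_\infty$, these processes are independent and are stopped at fixed times, so $Z$ is a martingale. Moreover, $Z(\theta)$ is a sum of $n$ independent centred variables, each confined to an interval of length $1/\Gb(\theta)$. The lemma of \cite{Hoeffding} gives $\E[e^{sZ(\theta)}\mid\F_\infty]\le\exp\big(ns^2/(8\Gb(\theta)^2)\big)$ for all real $s$. Doob's maximal inequality for $e^{\pm sZ}$, with $s=4u\Gb(\theta)/\sqrt n$, now gives
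$$
\P\big(Z^*>u\sqrt n/\Gb(\theta)\big)\le2e^{-2u^2},
$$
which proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{means}]
(i) As in \cite{LL10}, write
$$
\Delta_i^j=K^j(1)\,\one\{D_i\le h_K\}-\int_0^1(K^j)'(s)\,\one\{D_i\le sh_K\}\,ds .
$$
With $p_n(s)=m^{-1}\sum_{i=1}^n\P(D_i\le sh_K\mid\F_{i-1})$, this gives
$$
L_{n,j}=K^j(1)\,p_n(1)-\int_0^1(K^j)'(s)\,p_n(s)\,ds .
$$
By (A2), $p_n(s)\to\tau_0(s)f_1(x)$ almost surely for each $s\in(0,1]$, and $\tau_0(1)=1$. By Fubini's theorem, almost surely this convergence holds at $s=1$ and at almost every $s$. Since $0\le p_n(s)\le p_n(1)$, dominated convergence applies.

\medskip
(ii) By (\ref{markov}), extending the integral that defines $\mu_{n,1}$ to all of $\R$ changes it by $O(h_H^\nu)$. By Fubini's theorem, the extended integral equals $\int F(t-h_Hu\mid x')\,dH(u)$. For large $n$ and every real $v$,
$$
|F(t-v\mid x')-F(t\mid x)|\le C_xh_K^\beta+(C_x+\eps^{-\nu})|v|^\nu .
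$$
Indeed, this follows from (A3) if $|v|\le\eps$, and otherwise the right side exceeds $1$. Put $v=h_Hu$, integrate with respect to $dH(u)$ and use (A5).
\end{proof}

\subsection*{Intermediate result for asymptotic normality}

\begin{proof}[Proof of Lemma \ref{second}]
It suffices to show that $\mu_{n,2}(t_n,x_n)\to V(t)$ for every sequence with $d(x,x_n)\le h_K$. By (A6), $F(\cdot\mid x_n)\to F(\cdot\mid x)$ weakly. The quantile coupling provides variables $T_n'$ and $T'$ with these laws such that $T_n'\to T'$ almost surely. Since $t<\tau$ and $G$ is continuous, outside the null event $\{T'=t\}$ we then have
$$
\frac{\one\{T_n'\le\tau\}}{\Gb(T_n')}\,H^2\Big(\frac{t_n-T_n'}{h_H}\Big)\longrightarrow\frac{\one\{T'\le t\}}{\Gb(T')} .
$$
The left side is at most $1/\Gb(\tau)$, so the expectations converge. They are $\mu_{n,2}(t_n,x_n)$ and $V(t)$.
\end{proof}

\end{document}
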